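\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hnu}{\widehat{\nu}}
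\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\Correct}{\mathrm{Correct}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\row}{\mathrm{row}}

\allowdisplaybreaks

\title{Construction of Universal Binary Linear Ensembles\\
 Whose Duals Are Not Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of binary matrices with the collision-resistance property
yields source codes, and its dual yields balanced colorings.
The reverse holds for the balanced-coloring property.
This paper shows that the duality does not follow from
the performance of an ensemble alone.
At every rate $r\in(0,1)$, an ensemble is constructed
that achieves the limits of both problems for all general sources,
while its dual is universal for neither.
The dual can fail with probability tending to one
on a source whose entropy is any given $\omega(\sqrt n\log n)$ or less,
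where $n$ is the block length.
For ensembles with i.i.d.\ rows and $r<1/2$,
this order is optimum up to the logarithmic factor.
When $r=1/2$ or $r$ is close to one,
the dual can also fail on a Bernoulli source
whose entropy is below the coding rate.
\end{abstract}

\section{Introduction}

A channel code can be assembled from two functions of a source output.
The first is the encoder of a source code with decoder side
information~\cite{SW73}, and its value is fixed in advance.
The second is a balanced coloring,
which splits the bins of the first into parts of almost equal probability,
and its value carries the message.
Muramatsu and Miyake~\cite{MM16} give a sufficient condition for each role,
namely the collision-resistance property and the balanced-coloring property.
Both consist of one inequality with parameters $(\alpha,\beta)$.
They differ only in which of $\alpha-1$ and $\beta$ has to vanish,
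the other being allowed to grow subexponentially.
For matrices this symmetry has an explanation.
Passing from a parity check matrix to a generator matrix of the same code
exchanges $\alpha-1$ and $\beta$ in an averaged form of the inequality
(Lemma~\ref{lem:mirror}).
Hence either property supplies one of the two functions directly,
and the other, at the complementary rate, through the dual ensemble.

The point of~\cite{MM16} is that the channel code needs nothing
from a source code except its rate and its error probability.
This paper asks whether the same is true of the duality.
Assume that an ensemble of binary matrices of rate $r$ is {\em universal}
for both problems,
that is, it achieves their limits for every pair of general sources.
Is the dual ensemble universal for at least one of them?

We prove that the answer is negative for every $r\in(0,1)$
(Theorem~\ref{thm:main}).
On every source, the collision probability of our ensemble
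obeys the bound for a two-universal class
up to exponentially small corrections.
Nevertheless, the dual has an exponentially small probability
of correct decoding on a source whose entropy rate
is as small as we wish.
It also leaves almost all colors unused
on a source whose entropy rate exceeds $1-r$.
We then examine how much of the duality survives.
For ensembles with i.i.d.\ rows and $r<1/2$,
the dual always compresses sources with $2^{O(\sqrt n)}$ possible outputs,
and it can fail with $2^{\omega(\sqrt n\log n)}$ outputs
(Theorem~\ref{thm:sqrt}).
For Bernoulli sources, the parameter up to which every such dual succeeds
lies asymptotically between $(1-r)^2/4$ and $(\ln 2)^2(1-r)^2$
as $r\to1$ (Theorem~\ref{thm:bsc}),
where the lower bound is deduced from~\cite{BHATT26}.

Earlier work establishes the duality on both sides of our setting.
Cheraghchi~\cite[Sec.~VI]{CH09} proved that linear extractors
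and linear lossless condensers are dual
when the sources are restricted to affine subspaces.
Renes~\cite{RE11,RE18} proved an exact duality
when the side information is allowed to be quantum.
Tsurumaru and Hayashi~\cite{TH13} related
almost universal classes of linear functions to their duals.
Our result shows that the duality breaks
for the intermediate class of all classical sources.
A related line of work~\cite{SS20,BHATT26} studies codes
that achieve the capacity of the erasure channel,
and determines the noise that they are guaranteed to correct
on other symmetric channels.
The counterexample in~\cite{BHATT26} has to be good only for erasures,
whereas the ensembles here have to be good for every general source.

The closest precursor of our construction
is the hidden matching extractor of
Gavinsky, Kempe, Kerenidis, Raz, and de Wolf~\cite{GKKRW08},
from which we take the idea of rows of weight two.
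That matrix is insecure against a small quantum memory,
and its dual confuses vectors of weight one.
However, at a positive rate it extracts only from sources
of entropy $n-O(\sqrt n)$, so it is far from universal.
The main step in this paper is to keep a defect of this kind
while achieving the optimum rate for every source.

Section~\ref{sec:universal} defines universal ensembles and their duals.
Section~\ref{sec:construction} gives the construction and the main theorem.
Section~\ref{sec:revisited} returns to the duality
for sources of zero rate and for Bernoulli sources.
The proofs are collected in Section~\ref{sec:proof} and the Appendix.

\section{Universal Ensembles and Their Duals}
\label{sec:universal}

\subsection{Definitions}

Let $\X\equiv\mathrm{GF}(2)$.
The base of $\log$ is $2$, $h$ is the binary entropy function,
and $h^{-1}$ takes values in $[0,1/2]$.
Random matrices are written in sans serif letters.
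The row space of $A$ is $\row(A)$,
and we let $\C_A(\cc)\equiv\{\xx:A\xx=\cc\}$
and $A\cS\equiv\{A\xx:\xx\in\cS\}$.
For a distribution $\mu$ on $\X^n$, let
\[
 \|\mu\|_\infty\equiv\max_{\xx}\mu(\xx),
 \qquad
 \hmu(\zz)\equiv\sum_{\xx}\mu(\xx)(-1)^{\zz\cdot\xx}.
\]
For an $l\times n$ matrix $A$, we define
\begin{align*}
 \Correct(A,\mu)&\equiv\sum_{\cc\in A\X^n}\max_{\xx\in\C_A(\cc)}\mu(\xx)
 \\
 \Dist(A,\mu)&\equiv\frac12\sum_{\cc\in\X^l}
 \left|\mu(\C_A(\cc))-2^{-l}\right|.
\end{align*}
The former is the probability of correct decoding
with the encoder $A$ and an optimum decoder.
The latter measures the imbalance of $A$ as a coloring.

An {\em ensemble of rate $r$} is a sequence of random $l\times n$
matrices $\sfA$, defined for all sufficiently large $n$,
such that $l/n\to r\in(0,1)$.
We omit the dependence on $n$.
For a pair $(\XX,\YY)=\{(X^n,Y^n)\}_{n=1}^\infty$ of general sources
with $X^n\in\X^n$,
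let $\oH(\XX|\YY)$ and $\uH(\XX|\YY)$ be
the limit superior and the limit inferior in probability of
$-[1/n]\log\mu_{X^n|Y^n}(X^n|Y^n)$, respectively~\cite{HAN}.

\begin{df}
An ensemble $\sfA$ of rate $r$ is {\em universal for source coding} if
\[
 E\left[\Correct(\sfA,\mu_{X^n|Y^n}(\cdot|Y^n))\right]\to1
 \quad\text{whenever}\ \oH(\XX|\YY)<r.
\]
It is {\em universal for balanced coloring} if
\[
 E\left[\Dist(\sfA,\mu_{X^n|Y^n}(\cdot|Y^n))\right]\to0
 \quad\text{whenever}\ \uH(\XX|\YY)>r.
\]
Here $\sfA$ is independent of the sources.
\end{df}

Universality refers only to the ensemble,
and the decoder may know the source.
The first condition is what is proved in~\cite[Theorem~2]{MM16}.
The second is what the proof of~\cite[Theorem~1]{MM16} needs,
where $Y^n$ is the codeword of the given source code.

\begin{df}
A {\em dual} $A^\perp$ of an $l\times n$ matrix $A$
is an $(n-l)\times n$ matrix
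whose rows are linearly independent elements of $\ker A$.
The {\em dual ensemble} of $\sfA$ is $\sfA^\perp$, which has rate $1-r$.
\end{df}

We always have $\row(A)\subset\ker A^\perp$.
Equality holds when $A$ has rank $l$,
and then the choice of $A^\perp$ affects neither $\Correct$ nor $\Dist$.
For matrices of smaller rank we fix an arbitrary choice.

\subsection{Collision-Resistance and Balanced-Coloring Properties}

Let $p(\zz)\equiv P(\sfA\zz=\zero)$, $\alpha\geq1$, and $\beta\geq0$.
For matrices whose images cover $\X^l$,
the inequality used in~\cite{MM16} is
\begin{equation}
 \sum_{\zz\neq\zero:\ p(\zz)>\alpha2^{-l}}p(\zz)\leq\beta.
 \label{eq:hash}
\end{equation}
It is called the collision-resistance property
or the balanced-coloring property when, respectively,
\begin{align}
 \alpha&\leq2^{o(n)}\quad\text{and}\quad\beta\to0,
 \tag{CR}\label{eq:CR}
 \\
 \alpha&\to1\quad\text{and}\quad\beta\leq2^{o(n)}.
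 \tag{BC}\label{eq:BC}
\end{align}
Inequality (\ref{eq:hash}) implies the averaged inequality
\begin{equation}
 \sum_{\xx\neq\xx'}\mu(\xx)\mu(\xx')p(\xx+\xx')
 \leq\alpha2^{-l}+\beta\|\mu\|_\infty
 \quad\text{for every distribution}\ \mu,
 \label{eq:average}
\end{equation}
which is a variant of the hash property of~\cite{HASH}.
The next two lemmas are essentially known.
The first repeats the arguments of~\cite{HASH,MM16},
and the second is a Fourier computation of the kind used in~\cite{TH13}.
Both are proved in the Appendix.

\begin{lem}
\label{lem:average}
An ensemble satisfying (\ref{eq:average}) is universal for source coding
under (\ref{eq:CR}), and universal for balanced coloring under (\ref{eq:BC}).
\end{lem}

\begin{lem}
\label{lem:mirror}
If $\sfA$ satisfies (\ref{eq:hash}) with $(\alpha,\beta)$,
then $\sfA^\perp$ satisfies (\ref{eq:average}),
with $(l,\alpha,\beta)$ replaced by $(n-l,\beta+1,\alpha-1)$.
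In particular, the collision-resistance property makes the dual
universal for balanced coloring,
and the balanced-coloring property makes the dual
universal for source coding.
\end{lem}

\section{Universal Ensemble with Non-Universal Dual}
\label{sec:construction}

In this section, we construct an ensemble
that satisfies (\ref{eq:average}) with almost ideal parameters
and has a bad dual.
We begin with the distribution of a single row.

\subsection{$(\kappa,\theta)$-Unbiased Row Distribution}

Fix an even number $d$ and vectors $\vv_1,\ldots,\vv_N\in\X^n$,
which we call a {\em dictionary}.
Let $\nu$ be the distribution of $\vv_{I_1}+\cdots+\vv_{I_d}$,
where the indices $I_1,\ldots,I_d$ are independent
and uniform on $\{1,\ldots,N\}$.
Let $\sfF$ be an $m\times n$ matrix
whose rows are generated independently in this way.

\begin{df}
The distribution $\nu$ is {\em $(\kappa,\theta)$-unbiased} if
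\[
 \sum_{\zz}\nu(\zz)\hmu(\zz)^2\leq\theta
\]
for every distribution $\mu$ such that $\|\mu\|_\infty\leq2^{-\kappa}$.
\end{df}

Let $\rho(\xx)\equiv[1/N]\sum_i(-1)^{\vv_i\cdot\xx}$.
Then $\hnu(\xx)=\rho(\xx)^d$ and
\begin{equation}
 \sum_{\zz}\nu(\zz)\hmu(\zz)^2
 =\sum_{\xx,\xx'}\mu(\xx)\mu(\xx')\rho(\xx+\xx')^d.
 \label{eq:rho}
\end{equation}
We use two dictionaries,
which are analyzed in Sections~\ref{sec:proof-random}
and~\ref{sec:proof-basis}.

\begin{lem}
\label{lem:random}
Let $d=2$.
For all sufficiently large $n$ and every integer $L$ with $2\leq L\leq n$,
there is a dictionary of size $N=Ln$ such that
$\nu$ is $(3L,2500/L^2)$-unbiased
and $\rho(\xx)^2\leq2/L$ for all $\xx\neq\zero$.
\end{lem}

\begin{lem}
\label{lem:basis}
Fix an even $d$, $a\in(0,1)$, and $\theta>[1-2h^{-1}(a)]^{2d}$.
Let the dictionary be the standard basis $\ee_1,\ldots,\ee_n$.
Then $\nu$ is $(\lceil an\rceil,\theta)$-unbiased
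for all sufficiently large $n$.
\end{lem}

The exponent in $2500/L^2$ is the key to the construction.
The pointwise bound on $\rho^2$ gives only the order $1/L$,
which is not enough for Theorem~\ref{thm:main}.

The next lemma says that $\sfF$ loses about $\theta$ bits per row
on every source of sufficient entropy.
It is a collision-probability form of the standard method of
extracting bits with fresh seeds (see~\cite{RRV02}).
The proof is in Section~\ref{sec:proof-rows}.

\begin{lem}
\label{lem:rows}
If $\nu$ is $(\kappa,\theta)$-unbiased, then every distribution $\mu$ satisfies
\[
 \sum_{\xx,\xx'}\mu(\xx)\mu(\xx')P(\sfF\xx=\sfF\xx')
 \leq\left[\frac{1+\theta}2\right]^m+2^\kappa\|\mu\|_\infty.
\]
\end{lem}

The dual can lose much more.
For $q\in(0,1/2]$, let $\mu_q$ be the distribution of
$Z\equiv\sum_{i=1}^NT_i\vv_i$,
where $T_1,\ldots,T_N$ are independent bits with $P(T_i=1)=q$.
Let
\[
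 \gamma\equiv\binom d{d/2}[q(1-q)]^{d/2}.
\]
The following lemma is proved in Section~\ref{sec:proof-dual}.

\begin{lem}
\label{lem:dual}
Assume that $\nu$ is $(\kappa,\theta)$-unbiased and
\begin{equation}
 \theta\leq1/4,\qquad d^2m\leq N/2,\qquad m+\kappa\leq n.
 \label{eq:conditions}
\end{equation}
Let $\sfA$ be a random matrix such that
$\row(\sfA)\cap\row(\sfF)$ always has codimension at most $\Delta$
in $\row(\sfF)$. Then
\begin{equation}
 E\left[\Correct(\sfA^\perp,\mu_q)\right]\leq2^\Delta e^{-\gamma m/8}.
 \label{eq:dual}
\end{equation}
If $q\leq1/4$, there is also a non-empty set $\cS\subset\X^n$ such that
\begin{equation}
 |\cS|\leq2^{Nh(2q)},
 \qquad
 E\left[|\sfA^\perp\cS|\right]\leq2^{\Delta+1}e^{-\gamma m/8}|\cS|.
 \label{eq:dual-set}
\end{equation}
\end{lem}

\subsection{Construction of Ensemble}
\label{sec:ensemble}

We repair the loss of $\sfF$ by discarding
a random part of its row space.
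Assume that $\nu$ is $(\kappa,\theta)$-unbiased,
$\kappa$ is an integer, and (\ref{eq:conditions}) holds. Let
\[
 s\equiv\lceil\theta m\rceil,
 \qquad
 \Delta\equiv\lceil2\theta m\rceil+s,
 \qquad
 l\equiv m+\kappa-\lceil2\theta m\rceil.
\]
Let $\sfU$ be a uniformly random $(\kappa+s)\times n$ matrix,
and let $\sfM$ be uniform on the $l\times(l+\Delta)$ matrices of rank $l$,
where $\sfF$, $\sfU$, and $\sfM$ are independent. We define
\begin{equation}
 \sfA\equiv\sfM\begin{pmatrix}\sfF\\ \sfU\end{pmatrix}.
 \label{eq:ensemble}
\end{equation}

A fixed non-zero vector belongs to $\ker\sfM$
with probability $[2^\Delta-1]/[2^{l+\Delta}-1]\leq2^{-l}$.
Hence
\[
 p(\zz)\leq2^{-l}+2^{-\kappa-s}P(\sfF\zz=\zero)
 \quad\text{for all}\ \zz\neq\zero.
\]
From Lemma~\ref{lem:rows} and $[1+\theta]^m\leq2^{2\theta m}$,
the ensemble satisfies (\ref{eq:average}) with
\begin{equation}
 \alpha=1+2^{-s},\qquad\beta=2^{-s}.
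 \label{eq:good}
\end{equation}
On the other hand, $\row(\sfA)$ has codimension at most $\Delta$
in $\row(\sfF)+\row(\sfU)$, so that Lemma~\ref{lem:dual} applies.
Since $\Delta\leq3\theta m+2$, we have
\begin{equation}
 2^\Delta e^{-\gamma m/8}\leq4\cdot2^{-\theta m}
 \quad\text{whenever}\ \gamma\geq32\theta.
 \label{eq:bad}
\end{equation}
These bounds lead to the main theorem,
whose proof is in Section~\ref{sec:proof-main}.

\begin{thm}
\label{thm:main}
For every $r\in(0,1)$ and $\eta>0$,
there are $\e>0$ and an ensemble $\sfA$ of rate $r$
with the following properties for all sufficiently large $n$.
\begin{enumerate}
\item
Inequality (\ref{eq:average}) holds with
$\alpha=1+2^{-\e n}$ and $\beta=2^{-\e n}$.
\item
There is a non-empty set $\cS$ such that $|\cS|\leq2^{\eta n}$ and
$E[|\sfA^\perp\cS|]\leq2^{-\e n}|\cS|$.
\item
There is a set $\cS'$ such that $|\cS'|\geq2^{[1-r+\e]n}$ and
$E[|\sfA^\perp\cS'|]\leq2^{-\e n}2^{n-l}$.
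\end{enumerate}
In particular, $\sfA$ is universal for both source coding
and balanced coloring, and $\sfA^\perp$ is universal for neither.
\end{thm}

\begin{rem}
By Lemma~\ref{lem:mirror}, this ensemble has neither
the collision-resistance property nor the balanced-coloring property.
By the duality for affine sources~\cite{CH09},
$\sfA^\perp$ achieves both limits for every source
that is uniform on an affine subspace.
Thus such sources cannot certify the universality of a linear ensemble.
\end{rem}

\begin{rem}
Property 3) means that $\sfA^\perp$ cannot always serve as
the message function in the channel code of~\cite{MM16}.
Take a noiseless channel, an input uniform on $\cS'$,
and the trivial source code of rate zero.
The rate condition of~\cite[Theorem~1]{MM16} holds,
but on average only a fraction $2^{-\e n}$ or less
of the messages have a codeword.
We obtain this failure only at entropy rates slightly above $1-r$,
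and we do not know whether it can occur at entropy rates
arbitrarily close to one for a fixed $r$.
\end{rem}

\section{Duality for Restricted Sources Revisited}
\label{sec:revisited}

In this section, we ask which sources the dual of a universal ensemble
is still guaranteed to compress.

\subsection{Sources with Zero Rate}

Theorem~\ref{thm:main} excludes a guarantee
for all sources below any fixed positive entropy rate.
The following theorem locates the boundary for ensembles with i.i.d.\ rows.
It is proved in Section~\ref{sec:proof-sqrt}.

\begin{thm}
\label{thm:sqrt}
\begin{enumerate}
\item
Let $r\in(0,1)$ and $k_n/[\sqrt n\log n]\to\infty$.
There is an ensemble $\sfA$ of rate $r$ with i.i.d.\ rows
that has the collision-resistance property
and is universal for both source coding and balanced coloring,
and there are distributions $\mu_n$ supported on at most $2^{k_n}$ points,
such that
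\[
 E\left[\Correct(\sfA^\perp,\mu_n)\right]\to0.
\]
\item
Let $r\in(0,1/2)$, and let $\sfA$ be any ensemble of rate $r$
with i.i.d.\ rows that is universal for balanced coloring.
If $\mu_n$ is supported on $2^{O(\sqrt n)}$ points, then
\[
 E\left[\Correct(\sfA^\perp,\mu_n)\right]\to1.
\]
\end{enumerate}
\end{thm}

\begin{rem}
The proof of 2) uses both the assumption on the rows
and the condition $r<1/2$.
We do not know whether either can be removed.
\end{rem}

\subsection{Stationary Memoryless Sources}

Let $\pi_q$ be the distribution of $n$ independent bits,
each equal to $1$ with probability $q\in(0,1/2]$.
Then $\Correct(A^\perp,\pi_q)$ is also the probability
of correct maximum-likelihood decoding of the code $\ker A^\perp$,
whose rate is $l/n$,
on the binary symmetric channel with crossover probability $q$.
The following theorem is proved in Section~\ref{sec:proof-bsc}.
Its second part is a consequence of~\cite[Theorem~2]{BHATT26}.

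\begin{thm}
\label{thm:bsc}
Let $r\in(0,1)$ and $q\in(0,1/2]$.
\begin{enumerate}
\item
If $2\sqrt{q(1-q)}>[1-2h^{-1}(r)]^2$,
then there is an ensemble $\sfA$ of rate $r$,
universal for both source coding and balanced coloring,
such that $E[\Correct(\sfA^\perp,\pi_q)]\to0$ exponentially in $n$.
\item
If $2\sqrt{q(1-q)}<1-r$,
then $E[\Correct(\sfA^\perp,\pi_q)]\to1$
for every ensemble $\sfA$ of rate $r$
that is universal for balanced coloring.
\end{enumerate}
\end{thm}

\begin{rem}
A universal dual would succeed for all $q<h^{-1}(1-r)$.
When $r=1/2$, this limit is $0.110\ldots$,
while 1) already applies to $q=0.104$.
As $r\to1$, we have $[1-2h^{-1}(r)]^2\sim2\ln2\cdot(1-r)$.
The boundaries in 1) and 2) are then
$q\sim(\ln2)^2(1-r)^2$ and $q\sim(1-r)^2/4$, respectively,
and their ratio is less than two.
The entropy of these sources is a vanishing fraction
of the coding rate $1-r$.
\end{rem}

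\section{Proofs}
\label{sec:proof}

For a non-negative function $f$ on $\X^n$,
let $\cS_\lambda\equiv\{\xx:f(\xx)>\lambda\}$.
With $\Correct$ extended to such functions, we have
\begin{equation}
 \sum_{\xx}f(\xx)=\int_0^\infty|\cS_\lambda|\,d\lambda,
 \qquad
 \Correct(A,f)=\int_0^\infty|A\cS_\lambda|\,d\lambda.
 \label{eq:layer}
\end{equation}
For a subspace $\R$, let $\Gamma_\mu(\R)$ be the sum of
$\max_{\xx\in\C}\mu(\xx)$ over all cosets $\C$ of $\R$.
Then $\Correct(A,\mu)=\Gamma_\mu(\ker A)$.
If $\R'\subset\R$, then
\begin{equation}
 \Gamma_\mu(\R)\leq\Gamma_\mu(\R')
 \leq2^{\dim\R-\dim\R'}\Gamma_\mu(\R).
 \label{eq:Gamma}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:random}}
\label{sec:proof-random}

Generate $\vv_1,\ldots,\vv_N$ independently and uniformly.
By the Hoeffding inequality,
$P(\rho(\xx)^2>2/L)\leq2e^{-n}$ for each $\xx\neq\zero$.
Hence the pointwise bound fails with probability at most $2^{n+1}e^{-n}$.

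Next we show that, with probability tending to one,
\begin{equation}
 \sum_{1\leq a<b\leq L}\rho(\xx_a+\xx_b)^2\leq576
 \quad\text{for all linearly independent}\ \xx_1,\ldots,\xx_L.
 \label{eq:gram}
\end{equation}
Fix such a tuple and a real unit vector $(Q_{ab})_{a<b}$,
and let $f(\xi)\equiv\sum_{a<b}Q_{ab}\xi_a\xi_b$ for $\xi\in\{\pm1\}^L$.
The vectors $\xi^{(i)}\equiv((-1)^{\vv_i\cdot\xx_a})_{a=1}^L$
are independent and uniform on $\{\pm1\}^L$, and
\[
 \sum_{a<b}Q_{ab}\rho(\xx_a+\xx_b)=\frac1N\sum_{i=1}^Nf(\xi^{(i)}).
\]
The Bonami inequality~\cite[Theorem~9.21]{OD14} states that
a polynomial $f$ of degree two in independent uniform signs satisfies
$\|f\|_j\leq[j-1]\|f\|_2$ for $j\geq2$.
Since $\|f\|_2=1$, we have $E[|f|^j]\leq j^j\leq e^jj!$ for all $j\geq1$.
This yields $E[e^{f/[2e]}]\leq\sum_{j\geq0}2^{-j}=2$ and
\[
 P\left(\frac1N\sum_{i=1}^Nf(\xi^{(i)})>12\right)\leq2^Ne^{-6N/e}.
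\]
By the volume bound, the unit sphere in dimension $\binom L2\leq N/2$
has a $1/2$-net with at most $5^{N/2}$ points.
The norm of any vector is at most twice
its largest inner product with a point of this net.
There are at most $2^{nL}=2^N$ tuples.
Therefore (\ref{eq:gram}) fails with probability at most
$[4\sqrt5e^{-6/e}]^N\leq0.99^N$.

Fix a dictionary with both properties,
and assume that $\|\mu\|_\infty\leq2^{-3L}$.
Then $L$ independent samples from $\mu$ are linearly dependent
with probability at most $\sum_{a=1}^L2^{a-1}2^{-3L}\leq2^{-2L}$.
By averaging over these samples and using (\ref{eq:gram}) and $|\rho|\leq1$,
we obtain
\[
 \sum_{\xx,\xx'}\mu(\xx)\mu(\xx')\rho(\xx+\xx')^2
 \leq\frac{576}{\binom L2}+2^{-2L}
 \leq\frac{2500}{L^2}.
\]
The lemma follows from (\ref{eq:rho}).
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:basis}}
\label{sec:proof-basis}

We reveal a few random coordinates to make the others almost independent,
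which is the method of~\cite{MO08,RT12}.
All $o(1)$ terms below are uniform in $\mu$.

Let $X=(X_1,\ldots,X_n)$ have a distribution $\mu$
with $\|\mu\|_\infty\leq2^{-an}$.
Let $I_1,I_2,\ldots$ be independent uniform indices, independent of $X$,
and let
\[
 V^t\equiv(I_j,X_{I_j})_{j=1}^t,
 \qquad
 g_t\equiv H(X_{I_{t+1}}|I_{t+1},V^t).
\]
By exchangeability, $g_t\in[0,1]$ is non-increasing.
Hence there is $t\leq d\sqrt n$ such that
$g_t-g_{t+d}\leq1/\lfloor\sqrt n\rfloor$.
Given $V^t$ and $I_{t+1},\ldots,I_{t+d}$,
consider the divergence of the joint distribution of
$X_{I_{t+1}},\ldots,X_{I_{t+d}}$ from the product of its marginals.
By the chain rule, its expectation is
\[
 dg_t-\sum_{j=0}^{d-1}g_{t+j}\leq\frac d{\lfloor\sqrt n\rfloor}.
\]
Let $\mu'$ be the conditional distribution of $X$ given $V^t$,
$b_i\equiv\widehat{\mu'}(\ee_i)$,
and $\zz\equiv\sum_{j=1}^d\ee_{I_{t+j}}$.
The Pinsker inequality gives
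$E[|\widehat{\mu'}(\zz)-\prod_{j=1}^db_{I_{t+j}}|]=o(1)$.
The vector $\zz$ has distribution $\nu$ and is independent of $V^t$,
and $\mu=E[\mu']$.
By the Jensen inequality, we have
\begin{equation}
 E\left[\hmu(\zz)^2\right]
 \leq E\left[\widehat{\mu'}(\zz)^2\right]
 \leq E\left[\left(\frac1n\sum_{i=1}^nb_i^2\right)^d\right]+o(1).
 \label{eq:pinning}
\end{equation}

Given the first $t$ indices, the revealed bits take at most $2^t$ values.
With probability at least $1-1/n$,
the observed value has probability at least $2^{-t}/n$.
In that case $\|\mu'\|_\infty\leq n2^{t-an}$, and
\[
 \frac1n\sum_{i=1}^nh\left(\frac{1-b_i}2\right)
 \geq\frac{H(\mu')}n\geq a-o(1).
\]
The function
\[
 y\mapsto h\left(\frac{1-\sqrt y}2\right)
 =1-\sum_{j=1}^\infty\frac{y^j}{2j[2j-1]\ln2}
\]
is concave and decreasing on $[0,1]$.
It follows that $[1/n]\sum_ib_i^2\leq[1-2h^{-1}(a)]^2+o(1)$
with probability at least $1-1/n$.
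Substitution into (\ref{eq:pinning}) completes the proof.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:rows}}
\label{sec:proof-rows}

Let $X$ have distribution $\mu$ and be independent of $\sfF$.
Let $\sfF_j$ consist of the first $j$ rows, and define
\[
 P_j\equiv\mu(\C_{\sfF_j}(\sfF_jX)),
 \qquad
 \tau\equiv2^\kappa\|\mu\|_\infty.
\]
Then $1=P_0\geq P_1\geq\cdots$, and the quantity to be bounded is $E[P_m]$.

Given $(\sfF_j,\sfF_jX)$, the conditional distribution $\mu'$ of $X$
satisfies $\|\mu'\|_\infty\leq\|\mu\|_\infty/P_j$,
which is at most $2^{-\kappa}$ if $P_j\geq\tau$.
When the next row is $\zz$, the next output bit takes its two values
with probabilities $[1\pm\widehat{\mu'}(\zz)]/2$,
and $P_{j+1}/P_j$ is the probability of the value that occurs.
On the event $P_j\geq\tau$, we therefore have
\[
 E[P_{j+1}|\sfF_j,\sfF_jX]
 =P_j\sum_{\zz}\nu(\zz)\frac{1+\widehat{\mu'}(\zz)^2}2
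 \leq\frac{1+\theta}2P_j.
\]
With $\chi$ denoting the indicator function, this implies
\[
 E[P_{j+1}\chi(P_{j+1}\geq\tau)]
 \leq E[P_{j+1}\chi(P_j\geq\tau)]
 \leq\frac{1+\theta}2E[P_j\chi(P_j\geq\tau)].
\]
The lemma follows by induction and
$E[P_m]\leq E[P_m\chi(P_m\geq\tau)]+\tau$.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:dual}}
\label{sec:proof-dual}

From $\row(\sfA)\subset\ker\sfA^\perp$ and (\ref{eq:Gamma}), we have
\begin{equation}
 \Correct(\sfA^\perp,\mu_q)
 \leq\Gamma_{\mu_q}(\row(\sfA)\cap\row(\sfF))
 \leq2^\Delta\Gamma_{\mu_q}(\row(\sfF)).
 \label{eq:reduce}
\end{equation}

Call a row of $\sfF$ {\em fresh} if its $d$ indices are distinct,
none of them is used by an earlier row,
and the row is outside the span $\R$ of the earlier rows.
Condition on the indices of the earlier rows.
The requirements on the indices fail with probability at most
$d^2m/N\leq1/2$.
The uniform distribution $\mu$ on the orthogonal complement $\R^\perp$
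satisfies $\|\mu\|_\infty\leq2^{m-n}\leq2^{-\kappa}$,
and $\hmu$ is the indicator of $\R$.
Thus $\nu(\R)\leq\theta\leq1/4$,
and the row is fresh with conditional probability at least $1/4$.

Now fix the indices of all rows, and let $K$ be the number of fresh rows.
Call a fresh row {\em tied} if $T\equiv(T_i)_{i=1}^N$
has exactly $d/2$ ones on its indices.
The index sets of fresh rows are disjoint,
so the number $J$ of tied rows is binomial with parameters $(K,\gamma)$.
Complementing $T$ on the indices of a tied row
changes neither the probability of $T$ nor the set of tied rows,
and it adds that row to $Z$.
These operations partition the values of $T$ into classes.
Since the fresh rows are linearly independent,
$Z$ is, given the class, uniform on $2^J$ points
of a single coset of $\row(\sfF)$.
Any estimate of $Z$ from its coset is then correct
with conditional probability at most $2^{-J}$.
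Consequently,
\[
 E\left[\Gamma_{\mu_q}(\row(\sfF))\right]
 \leq E\left[2^{-J}\right]
 =E\left[(1-\gamma/2)^K\right]
 \leq(1-\gamma/8)^m,
\]
where the last step applies the bound $1/4$ to the rows in turn.
Together with (\ref{eq:reduce}), this proves (\ref{eq:dual}).

Let $q\leq1/4$ and $f(\xx)\equiv P(Z=\xx,\ \sum_iT_i\leq2qN)$,
where the sum is taken over the integers.
Then $f\leq\mu_q$, the total mass of $f$ is at least $1/2$
by the Markov inequality,
and its support has at most $2^{Nh(2q)}$ points.
From (\ref{eq:layer}) and (\ref{eq:dual}), its level sets satisfy
\[
 \int_0^\infty E\left[|\sfA^\perp\cS_\lambda|\right]d\lambda
 \leq2^{\Delta+1}e^{-\gamma m/8}\int_0^\infty|\cS_\lambda|\,d\lambda.
\]
Hence some non-empty $\cS_\lambda$ satisfies (\ref{eq:dual-set}).
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

We may assume that $\eta\leq1-r$.
Let $\theta\equiv2500/L^2$ and $q\equiv32\theta$,
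where the constant $L$ is so large that
\[
 q\leq\frac14,\qquad\frac r{1-2\theta}<1,\qquad Lh(2q)\leq\eta.
\]
The last condition can be met because $Lh(2q)=O([\log L]/L)$.
Use the dictionary of Lemma~\ref{lem:random}
with $d=2$, $\kappa=3L$, and $m\equiv\lfloor rn/[1-2\theta]\rfloor$.
Then (\ref{eq:conditions}) holds for all sufficiently large $n$,
the ensemble (\ref{eq:ensemble}) has rate $r$,
and $\gamma=2q(1-q)\geq32\theta$.

Let $\e\equiv\theta r/4$.
Property 1) follows from (\ref{eq:good}).
From (\ref{eq:dual-set}) and (\ref{eq:bad}),
there is a non-empty set $\cS$ such that
\[
 |\cS|\leq2^{\eta n},
 \qquad
 E\left[|\sfA^\perp\cS|\right]
 \leq8\cdot2^{-\theta m}|\cS|\leq2^{-3\e n}|\cS|
\]
for all sufficiently large $n$. This gives 2).

To prove 3), let $K\equiv\lceil2^{[1-r+\e]n+1}/|\cS|\rceil$.
Then $K|\cS|\leq2^{[1-r+\e]n+2}\leq2^n$ for large $n$.
The union of $K$ independent uniformly random translates of $\cS$
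has expected size
\[
 2^n\left[1-\left(1-2^{-n}|\cS|\right)^K\right]
 \geq\frac{K|\cS|}2\geq2^{[1-r+\e]n}.
\]
Fix a union $\cS'$ of at least this size.
By linearity, all translates of $\cS$ have images of the same size. Hence
\[
 E\left[|\sfA^\perp\cS'|\right]
 \leq2^{-3\e n}K|\cS|
 \leq2^{[1-r-2\e]n+2}
 \leq2^{-\e n}2^{n-l}
\]
for all sufficiently large $n$.

Finally, $\sfA$ is universal for both problems
by 1) and Lemma~\ref{lem:average}.
The uniform distribution $\mu$ on $\cS$ satisfies
$\Correct(A^\perp,\mu)=|A^\perp\cS|/|\cS|$,
and we can choose $L$ with $Lh(2q)<1-r$.
The uniform distribution $\mu'$ on $\cS'$ satisfies
$\Dist(A^\perp,\mu')\geq1-|A^\perp\cS'|/2^{n-l}$.
Hence $\sfA^\perp$ is universal for neither problem.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:sqrt}}
\label{sec:proof-sqrt}

First we prove 1).
Choose $g=g_n\to\infty$ such that
$g\leq n^{1/8}$ and $g^2\sqrt n\log n=o(k_n)$.
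Use the dictionary of Lemma~\ref{lem:random}
with $L\equiv\lceil g\sqrt n\rceil$,
and let $\sfA\equiv\sfF$ with $l=m\equiv\lfloor rn\rfloor$.
For $\zz\neq\zero$, we have
\[
 p(\zz)=\left[\frac{1+\rho(\zz)^2}2\right]^l\leq e^{2l/L}2^{-l}.
\]
Thus (\ref{eq:hash}) and (\ref{eq:CR}) hold with $\beta=0$.
By Lemma~\ref{lem:rows}, (\ref{eq:average}) also holds with
$\alpha=[1+2500/L^2]^l\to1$ and $\beta=2^{3L}=2^{o(n)}$.
Lemma~\ref{lem:average} gives both kinds of universality.

Apply Lemma~\ref{lem:dual} with $\Delta=0$ and $q\equiv g/n$.
Then $\gamma m\geq qm\to\infty$ and
$Nh(2q)=O(g^2\sqrt n\log n)=o(k_n)$.
The uniform distribution on the set in (\ref{eq:dual-set})
has the required properties.

Next we prove 2).
Here $\nu$ denotes the distribution of a row of $\sfA$, which is arbitrary.
Fix $\delta>0$ such that $2r+4\delta<1$, and fix $\tau>0$.
Since a general source may be chosen separately for each $n$,
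universality implies that
\[
 \e_n\equiv\sup_{\mu:\ \|\mu\|_\infty\leq2^{-[r+\delta]n}}
 E[\Dist(\sfA,\mu)]\to0.
\]
In the following, $n$ is sufficiently large.

{\em Step 1: Subspaces.}
Let $\V$ be a subspace with $\dim\V\leq[1-r-2\delta]n$,
and let $\mu$ be uniform on $\V^\perp$.
If a row of $A$ belongs to $\V$,
then one output bit is constant and $\Dist(A,\mu)\geq1/2$.
Hence $1-[1-\nu(\V)]^l\leq2\e_n$, which gives
\begin{equation}
 l\nu(\V)\leq4\e_n.
 \label{eq:subspace}
\end{equation}
Similarly, the uniform distribution on $\X^n$ shows that
$\sfA$ has rank less than $l$ with probability at most $2\e_n$.

{\em Step 2: General sets.}
Let $\W\equiv\{\ww:\hnu(\ww)>\tau/\sqrt l\}$.
For $\ww\in\W$, the bits of $\sfA\ww$ are i.i.d.\ and
equal to $1$ with probability less than $[1-\tau/\sqrt l]/2$.
By the central limit theorem,
the probability that $\sfA\ww$ has weight less than $l/2$
exceeds $1/2$ by a positive constant depending only on $\tau$.
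For a uniform vector this probability is at most $1/2$.
Since $\e_n\to0$, the uniform distribution on $\W$
cannot be admissible in the definition of $\e_n$.
That is, $|\W|<2^{[r+\delta]n}$.

Let $Q$ be a distribution supported on at most $2^{[1-r-2\delta]n}$ points,
and let
\[
 G(\ww)\equiv2^{-n}\left[\sum_{\xx}\sqrt{Q(\xx)}(-1)^{\ww\cdot\xx}\right]^2.
\]
Then $G$ is a distribution by the Parseval identity,
and $G(\ww)\leq2^{-[r+2\delta]n}$ by the Cauchy--Schwarz inequality.
It follows that
\begin{equation}
 \sum_{\zz}\nu(\zz)\sum_{\xx}\sqrt{Q(\xx)Q(\xx+\zz)}
 =\sum_{\ww}G(\ww)\hnu(\ww)
 \leq\frac\tau{\sqrt l}+2^{-\delta n}.
 \label{eq:expansion}
\end{equation}

{\em Step 3: Effect of one row.}
Let $\mu\equiv\mu_n$ be supported on at most $2^k$ points,
where $k\equiv C\sqrt n$ for a constant $C>0$,
and let $t\equiv\lfloor\delta n/k\rfloor$.
Fix a subspace $\R$ with $\dim\R\leq l$.
Let $\mu_\R$ be the convolution of $\mu$
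with the uniform distribution on $\R$, and define
\[
 a(\zz)\equiv\sum_{\xx}\min\{\mu_\R(\xx),\mu_\R(\xx+\zz)\}
 =\sum_{\C}\min\{\mu(\C),\mu(\C+\zz)\},
\]
where $\C$ runs over the cosets of $\R$.
Adding $\zz\notin\R$ to $\R$ merges these cosets in pairs,
and $\Gamma_\mu$ loses the smaller of the two maxima in each pair.
Thus, for every $\zz$,
\begin{equation}
 \Gamma_\mu(\R)-\Gamma_\mu(\R+\{\zero,\zz\})\leq a(\zz).
 \label{eq:merge}
\end{equation}

Let $\V$ be spanned by $\R$ and all $\zz$ with $a(\zz)>1/t$.
Choose such vectors $\zz_1,\ldots,\zz_D$ forming a basis of $\V/\R$,
and extend them to a basis of $\X^n/\R$.
Let $\overline X$ be the coordinate vector, in this basis,
of the coset of a sample from $\mu$.
From the chain rule and $h(y)\geq2\min\{y,1-y\}$, we have
\[
 k\geq H(\overline X)
 \geq\sum_{i=1}^DH\left(\overline X_i\middle|(\overline X_j)_{j\neq i}\right)
 \geq\sum_{i=1}^Da(\zz_i)\geq\frac Dt.
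\]
(Bounds of this type on popular differences appear in~\cite{SY11}.)
Hence $\dim\V\leq l+kt\leq[1-r-2\delta]n$, and (\ref{eq:subspace}) applies.

For the remaining $\zz$, we amplify $a(\zz)$.
Let $Q$ be the $t$-fold convolution of $\mu_\R$.
Its support has at most $2^{l+kt}$ points,
so that (\ref{eq:expansion}) applies.
Write $\mu_\R=f+f'$ with $f(\xx)\equiv\min\{\mu_\R(\xx),\mu_\R(\xx+\zz)\}$.
The function $f$ has mass $a(\zz)$ and is invariant under translation by $\zz$.
In the expansion of $Q$, every term containing $f$ is also invariant,
and these terms have total mass $1-[1-a(\zz)]^t$.
If $a(\zz)\leq1/t$, we obtain
\[
 \sum_{\xx}\sqrt{Q(\xx)Q(\xx+\zz)}
 \geq1-[1-a(\zz)]^t\geq\frac{ta(\zz)}2.
\]
By combining the two cases, we have
\begin{equation}
 \sum_{\zz}\nu(\zz)a(\zz)
 \leq\frac{4\e_n}l+\frac2t\left[\frac\tau{\sqrt l}+2^{-\delta n}\right].
 \label{eq:onerow}
\end{equation}

{\em Step 4: Summation over the rows.}
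We have $\Gamma_\mu(\{\zero\})=1$,
and each row is independent of the span of the earlier rows.
Furthermore, $\ker\sfA^\perp=\row(\sfA)$
with probability at least $1-2\e_n$.
From (\ref{eq:merge}) and (\ref{eq:onerow}), it follows that
\[
 1-E\left[\Correct(\sfA^\perp,\mu)\right]
 \leq6\e_n+\frac{2\tau\sqrt l}t+2l2^{-\delta n}.
\]
The limit superior of the right hand side is at most $2C\tau/\delta$.
Since $\tau>0$ is arbitrary, the proof is complete.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:bsc}}
\label{sec:proof-bsc}

First we prove 1).
Let $\zeta\equiv2\sqrt{q(1-q)}$.
Choose $a_0\in(0,r)$ and $\zeta_0$ such that
$[1-2h^{-1}(a_0)]^2<\zeta_0<\zeta$.
Since $\gamma\geq\zeta^d/[d+1]$,
we can fix an even $d$ such that $\theta\equiv\zeta_0^d$ satisfies
$\theta\leq1/4$ and $\gamma\geq32\theta$.
Fix
\[
 0<\sigma<\min\left\{\frac1{2d^2},\ r-a_0,\ 1-r\right\},
\]
and let $a\equiv r-[1-2\theta]\sigma$,
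$m\equiv\lfloor\sigma n\rfloor$, and $\kappa\equiv\lceil an\rceil$.
Use the standard basis as the dictionary, so that $\mu_q=\pi_q$.
Since $a>a_0$, Lemma~\ref{lem:basis} shows that
$\nu$ is $(\kappa,\theta)$-unbiased for large $n$.
Condition (\ref{eq:conditions}) holds,
and the ensemble (\ref{eq:ensemble}) has rate $[1-2\theta]\sigma+a=r$.
It is universal for both problems
by (\ref{eq:good}) and Lemma~\ref{lem:average}.
From (\ref{eq:dual}) and (\ref{eq:bad}), we have
$E[\Correct(\sfA^\perp,\pi_q)]\leq4\cdot2^{-\theta m}$.

For 2), we use the following result,
stated here only for the binary symmetric channel.

\begin{lem}[{\cite[Theorem~2]{BHATT26}}]
\label{lem:bec}
Let a sequence of binary linear codes have limiting rate $r\in(0,1)$.
Assume that its block error probability on the binary erasure channel
tends to zero for every erasure probability $v<1-r$.
Then its block error probability on the binary symmetric channel
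tends to zero whenever $2\sqrt{q(1-q)}<1-r$.
\end{lem}

Let $e_A(v)$ be the probability that the code $\ker A^\perp$
cannot correct a random erasure pattern with parameter $v$.
Let $X^n$ be uniform, and let $Y^n$ reveal each coordinate
independently with probability $v<1-r$.
Then $\uH(\XX|\YY)=1-v>r$.
If the unrevealed columns of $A$ have rank less than $l$,
then $\Dist\geq1/2$.
Otherwise $\ker A^\perp=\row(A)$,
and no non-zero codeword is supported on the revealed coordinates.
Universality therefore gives $E[e_{\sfA}(v)]\to0$.

By a diagonal argument, there are $v_n\to1-r$ and positive $\delta_n\to0$
such that $E[e_{\sfA}(v_n)]\leq\delta_n^2$.
Then $e_{\sfA}(v_n)\leq\delta_n$ with probability at least $1-\delta_n$.
For each large $n$, among the matrices satisfying this inequality,
take one that minimizes $\Correct(A^\perp,\pi_q)$.
Since $e_A(v)$ is non-decreasing in $v$,
Lemma~\ref{lem:bec} applies to the resulting codes.
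Hence this minimum tends to one, which proves 2).
\hfill\IEEEQED

\appendix

\subsection*{Averaged Inequality and Its Dual}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:average}]
The difference $|\cS|-|A\cS|$ is at most
the number of ordered pairs of distinct elements of $\cS$
having the same image.
Applying (\ref{eq:average}) to the uniform distribution on $\cS$ gives
\[
 E[|\sfA\cS|]\geq|\cS|\left[1-\alpha|\cS|2^{-l}-\beta\right].
\]
For a distribution $\mu$, let $\T\equiv\{\xx:\mu(\xx)\geq2^{-k}\}$,
which has at most $2^k$ elements.
By applying (\ref{eq:layer}) to the restriction of $\mu$ to $\T$, we have
\begin{equation}
 E[\Correct(\sfA,\mu)]\geq\mu(\T)-\alpha2^{k-l}-\beta.
 \label{eq:app-source}
\end{equation}

Next, let $\T'\equiv\{\xx:\mu(\xx)\leq2^{-k}\}$.
If $\mu(\T')\geq1/2$, then $\mu'\equiv\mu(\cdot|\T')$
satisfies $\|\mu'\|_\infty\leq2^{1-k}$.
The Cauchy--Schwarz inequality and (\ref{eq:average}) give
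\[
 4E\left[\Dist(\sfA,\mu')^2\right]
 \leq2^l\sum_{\xx,\xx'}\mu'(\xx)\mu'(\xx')p(\xx+\xx')-1
 \leq\alpha-1+[\beta+1]2^{l+1-k}.
\]
Hence
\begin{equation}
 E[\Dist(\sfA,\mu)]
 \leq2[1-\mu(\T')]+\frac12\sqrt{\alpha-1+[\beta+1]2^{l+1-k}},
 \label{eq:app-color}
\end{equation}
which is trivial when $\mu(\T')<1/2$.

Now let $\mu$ be $\mu_{X^n|Y^n}(\cdot|Y^n)$ and average over $Y^n$.
If $\oH(\XX|\YY)<r-\delta$ for some $\delta>0$,
use (\ref{eq:app-source}) with $k=[r-\delta]n$, so that $E[\mu(\T)]\to1$.
If $\uH(\XX|\YY)>r+\delta$,
use (\ref{eq:app-color}) with $k=[r+\delta]n$, so that $E[\mu(\T')]\to1$.
The remaining terms vanish under (\ref{eq:CR}) and (\ref{eq:BC}), respectively.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mirror}]
The indicator of $A^\perp\xx=\zero$ is equal to
$2^{l-n}\sum_{\zz\in\row(A^\perp)}(-1)^{\zz\cdot\xx}$,
and $\row(A^\perp)\subset\ker A$.
From (\ref{eq:hash}), $|\hmu|\leq1$, and the Parseval identity, we have
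\begin{align*}
 \sum_{\xx,\xx'}\mu(\xx)\mu(\xx')P(\sfA^\perp\xx=\sfA^\perp\xx')
 &\leq2^{l-n}\sum_{\zz}p(\zz)\hmu(\zz)^2
 \\
 &\leq[1+\beta]2^{l-n}+\alpha\sum_{\xx}\mu(\xx)^2.
\end{align*}
We subtract the diagonal terms and use $\sum_{\xx}\mu(\xx)^2\leq\|\mu\|_\infty$
to obtain the first assertion.
The map $(\alpha,\beta)\mapsto(\beta+1,\alpha-1)$
exchanges (\ref{eq:CR}) and (\ref{eq:BC}),
so the second assertion follows from Lemma~\ref{lem:average}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{CH09}
M.\ Cheraghchi,
``Capacity achieving codes from randomness condensers,''
available at {\tt arXiv:0901.1866}, 2009.
\bibitem{GKKRW08}
D.\ Gavinsky, J.\ Kempe, I.\ Kerenidis, R.\ Raz, and R.\ de Wolf,
``Exponential separation for one-way quantum communication complexity,
with applications to cryptography,''
{\it SIAM J.\ Comput.}, vol.~38, no.~5, pp.~1695--1708, 2008.
\bibitem{HAN}
T.\ S.\ Han,
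{\it Information-Spectrum Methods in Information Theory},
Springer, 2003.
\bibitem{MO08}
A.\ Montanari,
``Estimating random variables from random sparse observations,''
{\it Eur.\ Trans.\ Telecommun.}, vol.~19, no.~4, pp.~385--403, 2008.
\bibitem{HASH}
J.\ Muramatsu and S.\ Miyake,
``Hash property and coding theorems for sparse matrices and
maximal-likelihood coding,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~56, no.~5, pp.~2143--2167, May 2010.
\bibitem{MM16}
J.\ Muramatsu and S.\ Miyake,
``Construction of a channel code from an arbitrary source code
with decoder side information,''
available at {\tt arXiv:1601.05879}, 2016.
\bibitem{OD14}
R.\ O'Donnell,
{\it Analysis of Boolean Functions},
Cambridge University Press, 2014.
\bibitem{RT12}
P.\ Raghavendra and N.\ Tan,
``Approximating CSPs with global cardinality constraints
using SDP hierarchies,''
{\it Proc.\ 23rd ACM-SIAM Symp.\ Discrete Algorithms}, 2012, pp.~373--387.
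\bibitem{RRV02}
R.\ Raz, O.\ Reingold, and S.\ Vadhan,
``Extracting all the randomness and reducing the error
in Trevisan's extractors,''
{\it J.\ Comput.\ Syst.\ Sci.}, vol.~65, no.~1, pp.~97--128, 2002.
\bibitem{RE11}
J.\ M.\ Renes,
``Duality of privacy amplification against quantum adversaries
and data compression with quantum side information,''
{\it Proc.\ R.\ Soc.\ A}, vol.~467, pp.~1604--1623, 2011.
\bibitem{RE18}
J.\ M.\ Renes,
``Duality of channels and codes,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~64, no.~1, pp.~577--592, Jan.\ 2018.
\bibitem{SS20}
A.\ Samorodnitsky and O.\ Sberlo,
``On codes decoding a constant fraction of errors on the BSC,''
available at {\tt arXiv:2008.07236}, 2020.
\bibitem{SY11}
I.\ D.\ Shkredov and S.\ Yekhanin,
``Sets with large additive energy and symmetric sets,''
{\it J.\ Combin.\ Theory Ser.\ A}, vol.~118, no.~3, pp.~1086--1093, 2011.
\bibitem{SW73}
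D.\ Slepian and J.\ K.\ Wolf,
``Noiseless coding of correlated information sources,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~19, no.~4, pp.~471--480, Jul.\ 1973.
\bibitem{TH13}
T.\ Tsurumaru and M.\ Hayashi,
``Dual universality of hash functions and its applications
to quantum cryptography,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~59, no.~7, pp.~4700--4717, Jul.\ 2013.
\bibitem{BHATT26}
``A sharp Bhattacharyya entropy inequality for binary linear codes,''
preprint, available at {\tt arXiv:2612.21208}, 2026.
\end{thebibliography}
\end{document}
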